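# A Second-Order Stability Criterion and a Square-Root Law for Linear Networked Control with Counted but Unnumbered Packets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single-input single-output feedback loop is studied whose measurements travel in unnumbered packets with delays that vary by at most $N$ samples. No packet is lost, and the receiver knows when the transmission starts. If the packets are queued instead of selected and held, the network uncertainty is of second order in the frequency. This gives an explicit small gain criterion. A necessary condition is derived as well, which covers all linear receivers and controllers, including time-varying ones. For a first-order plant with pole $\lambda>1$ and dead time $d$, it is asymptotically sharp: for $N\ge2$ and $N\ln\lambda\to0$, the threshold for linear stabilization is $\lfloor N^2/4\rfloor(\ln\lambda)^2\lambda^{d+1}=4$. For long dead times and fast sampling, the admissible value of $N\ln\lambda$ is thus asymptotic to $4\lambda^{-(d+1)/2}$. It is at most about $4\lambda^{-(d+1)}$ for a linear controller that sees only the held value of the newest numbered packet.

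## I. Introduction

How much delay variation a networked control system (NCS) tolerates depends on what the receiver does with the arriving packets. The small gain criterion of Kao and Lincoln [1] bounds the effect of a variable delay by the first difference of the transmitted signal. Bounds of the same order are available for asynchronous sample-and-hold links [2]. Steinberger and Horn included packet selection and hold mechanisms in this analysis [3], [4], and optimized the nominal delay by means of acausal subsystems [5]. In [4] and [5], the protocol without packet numbers is the worst case, because its receiver may select and hold an outdated sample.

This raises the question of whether the limitation is caused by the missing numbers or by selecting and holding. If the packets can be identified, a buffer turns the variable delay into a constant one [6]. Otherwise, a buffer delivers an unknown permutation of the measurements. To our knowledge, the stability margin of this channel has not been determined.

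Limits on the delay margin of unstable plants are known for time-invariant controllers [7], [8]. For constant delays, time-varying controllers can remove them [9]. A limit for all linear schemes therefore needs a different argument. The one given here is in the spirit of threshold results for uncertain gains [10], with reordered blocks of packets in the role of the gain.

The contributions, all for a lossless network with known starting instant, are as follows.

(a) A small gain criterion for a first-in first-out (FIFO) receiver without packet numbers is proved. It contains the factor $(1-z^{-1})^2$, where [1] and [3]–[5] have $1-z^{-1}$.

(b) Explicit necessary conditions are given for plants with a pole outside the unit circle. One covers all linear schemes without packet numbers. The other covers the protocols of [5] with any linear controller driven by the held signal.

(c) For first-order unstable plants with dead time, a receiver is constructed that asymptotically attains the first of these bounds, including its constant. For the same plants, a nonlinear scheme is shown to have no such bound.

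*Notation:* Sequences vanish for negative indices. We write $q=z^{-1}$ for the unit delay and $\nabla=1-q$. The $\ell_2$ norm is $\|\cdot\|$, and $\|\cdot\|_T$ is the norm after truncation at time $T$. A rational transfer function is stable if it is proper and has no poles in $|z|\ge1$. Its peak magnitude on the unit circle is $\|\cdot\|_\infty$, and $G(\lambda)$ is the value of $G$ at $z=\lambda$. Intervals consist of integers.

## II. Problem Statement

The measured output is
$$y=P(u+\delta)+\eta ,\tag{1}$$
with control input $u$, disturbance $\delta$, sensor noise $\eta$ and zero initial state. The real rational transfer function $P(z)$ has relative degree $r\ge1$, which includes the dead time and the minimal network delay.

**Assumption 1 (Network).** For each $j\ge0$, a packet containing $y_j$ is sent at instant $j$. It arrives exactly once, at instant $j+\tau_j$, where $\tau_j\in[0,N]$ and $N\ge1$. Simultaneous arrivals are presented in an arbitrary order. The receiver knows $N$ and the instant $k=0$.

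The delays together with these orders form a *delay pattern*. The bound $N$ is called $\hat\tau_N$ in [5], where two protocols generate the controller input $n$.

*Protocol $\mathcal P_1$:* The packets are numbered, and $n_k$ is the newest sample received so far.

*Protocol $\mathcal P_3$:* The packets are not numbered, and $n_k$ is any one of the samples arriving at instant $k$. If there is none, then $n_k=n_{k-1}$. The choice is regarded as part of the delay pattern.

We add a protocol that discards nothing. List the packets in order of arrival and give them the *ranks* $0,1,2,\dots$. Let $\sigma(i)$ be the unknown index of the packet with rank $i$, and put $f_i=y_{\sigma(i)}$. Packets $0,\dots,i$ have arrived by instant $i+N$, so $f_i$ is available by then.

*Protocol $\mathcal P_F$ (FIFO):* The packets are not numbered, and $n_k=f_{k-N}$.

Like $\mathcal P_3$, this protocol needs no packet header. Unlike $\mathcal P_3$, it uses the known starting instant.

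Our goals are (i) a stability criterion for $\mathcal P_F$ and (ii) the largest $N$ that any linear processing of unnumbered packets can tolerate. The second question is settled asymptotically for the type of plant used in the examples of [4], [5],
$$P(z)=\frac{b}{z-\lambda}\,z^{-d},\qquad \lambda>1,\quad b\ne0,\quad r=d+1 .\tag{2}$$

## III. Stability Criterion and Its Limits

**Definition 1 (Linear scheme).** A receiver for unnumbered packets and a controller form a *linear scheme* if each $u_k$ is a linear combination of those $f_i$ that have arrived by instant $k$. The coefficients may depend in any way on $k$ and on the numbers of arrivals at the instants $0,\dots,k$.

**Definition 2 (Stability).** The loop is *finite gain $\ell_2$ stable* if there is a constant $C$ such that $\|u\|+\|y\|\le C(\|\delta\|+\|\eta\|)$ for all $\delta,\eta\in\ell_2$ and all delay patterns.

The nominal model of the FIFO channel is
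$$G_F(z)=\frac{(1+z^{-N})(1+z^{-N-1})}{2(1+z^{-1})}.\tag{3}$$
It is a polynomial in $z^{-1}$, since $N$ or $N+1$ is odd. Its purpose is to center the uncertainty, as the acausal delay does in [5] and the two-term approximation does in [11].

**Theorem 1 (Second-order stability criterion).** Let Assumption 1 hold, and use $\mathcal P_F$ with a proper rational controller $u=-Rn$. Put $S=1/(1+RPG_F)$, and suppose that $S$, $SP$, $SR$ and $SRP$ are stable. The loop is finite gain $\ell_2$ stable if
$$\frac{N(N+1)}{4}\left\|\frac{RP}{1+RPG_F}\Big(\frac{z-1}{z}\Big)^2\right\|_\infty<1 .\tag{4}$$

*Proof:* See Appendix A. ∎

The second factor $(z-1)/z$ appears because reordering does not change a sum. The running sums of $f$ and $y$ differ only by a few increments of $y$. Conservation of sums is also used to make consensus algorithms robust to unreliable links [12].

The necessary conditions are stated in terms of
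$$\theta(\chi)=\frac{|\chi-1|}{|\chi-1|+2}.$$

**Theorem 2 (Limits of linear control).** Let Assumption 1 hold, and let $\lambda$ be a pole of $P$ with $|\lambda|>1$.

(a) If a linear scheme renders the loop finite gain $\ell_2$ stable, then for all integers $1\le m<\ell\le N$,
$$\theta\Big(\frac{(\ell-m)\lambda^{m}+m\lambda^{m-\ell}}{\ell}\Big)\,|\lambda|^{\,r+N+m-3\ell+2}\le1 .\tag{5}$$

(b) Suppose that $\mathcal P_1$ or $\mathcal P_3$ is used with a causal linear, possibly time-varying controller whose only input is $n$. If the loop is finite gain $\ell_2$ stable, then
$$\theta\Big(\frac1{N+1}\sum_{i=0}^N\lambda^{-i}\Big)\,|\lambda|^{\,r-2N}\le1 .\tag{6}$$

If (5) or (6) fails, each scheme of the respective class has infinite gain for some fixed delay pattern.

*Proof:* See Appendix B. ∎

**Remark 1.** With $\ell=2$ and $m=1$, condition (5) gives a finite bound on $N$ for every such plant. For real $\lambda>1$, put
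$$p=\ln\lambda,\qquad \mu=1-\lambda^{-1},\qquad \beta=\lfloor N^2/4\rfloor .$$
As shown in Appendix B, (5) and (6) then imply, respectively,
$$\beta p^2\lambda^r\le4e^{4Np}\qquad\text{and}\qquad Np\,\lambda^r\le4e^{4Np}.\tag{7}$$

The constant 4 in the first inequality is optimal. It is attained by a receiver that counts the packets still on the way and temporarily substitutes an estimate for them. Let $m_k$ be their number after instant $k\ge0$, that is, $k+1$ minus the number of arrivals so far. Let $\Sigma_k$ be the sum of all samples received by instant $k$. For an integer $K\ge1$, define the moving average
$$(Af)_k=\frac1{(2K+1)N}\sum_{i\in J_k}f_i,\qquad J_k=[k-N+1-KN,\;k+KN].$$

*Protocol $\mathcal P_C$ (counting):* The packets are not numbered, and
$$\hat Y_k=\Sigma_k+m_k(Af)_k,\qquad n=q^{(K+1)N}\nabla\hat Y .\tag{8}$$

The delay in (8) makes the receiver causal. Together with a linear controller, it is a linear scheme.

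**Theorem 3 (Square-root law).** Let Assumption 1 hold, and consider plant (2).

(a) A controller satisfying the hypotheses of Theorem 1 exists if and only if
$$\tfrac14N(N+1)\,\mu^2\lambda^r<G_F(\lambda).\tag{9}$$

(b) For every $\varepsilon\in(0,1)$ there is a number $\xi_0>0$, depending only on $\varepsilon$, such that the following holds whenever $N\ge2$ and $Np\le\xi_0$.

- If $\beta p^2\lambda^r\le4(1-\varepsilon)$, then $\mathcal P_C$ with a suitable $K$ and a time-invariant linear controller renders the loop finite gain $\ell_2$ stable.
- If $\beta p^2\lambda^r\ge4(1+\varepsilon)$, then no linear scheme does.

*Proof:* See Appendix C. ∎

**Remark 2.** Consider plants (2) with $\lambda^r\to\infty$ (long dead time) and $\lambda^{-r/2}/p\to\infty$ (fast sampling). A scheme that tolerates $N$ also tolerates every smaller bound. Theorem 3 and (7) therefore give the following largest admissible values of $N$:
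$$\begin{aligned}
&\text{best linear scheme:}&& N=(4+o(1))\,\lambda^{-r/2}/p,\\
&\mathcal P_F\text{ with criterion (4):}&& N=(2+o(1))\,\lambda^{-r/2}/p,\\
&\mathcal P_1,\mathcal P_3\text{ as in Theorem 2(b):}&& N\le(4+o(1))\,\lambda^{-r}/p .
\end{aligned}$$
In this regime, the plain queue is within a factor of two of the optimum, and it outperforms $\mathcal P_1$ by an unbounded factor. The last line is a limit of holding the newest sample. Numbered packets could instead be buffered to a constant delay [6].

Finally, linearity cannot be dropped from Theorem 2(a).

**Theorem 4 (Nonlinear receiver).** Let Assumption 1 hold. For plant (2) and every $N$, there is a causal nonlinear scheme without packet numbers that renders the loop finite gain $\ell_2$ stable.

*Proof:* See Appendix D. ∎

## IV. Numerical Example

Take plant (2) with $b=0.0051271$ and $\lambda=1.051$ from [5]. We fix $N$ and ask for the largest dead time $d$ when the controller may be chosen freely.

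The criterion of [5], with gain $\alpha^*$ and acausal delay $\tau_A^*$, can be met exactly when $\alpha^*\mu\lambda^{r+\tau_A^*}<1$. This follows as in Appendix C-1, with $G=q^{\tau_A^*}$ and $Q$ proportional to $q^r/(\nabla+\mu/K)$. For $N=3$ and $N=6$, the pairs $(\alpha^*,\tau_A^*)$ given in [5] are $(2.7839,2)$ and $(5.5377,5)$ for $\mathcal P_3$, and $(2,1)$ and $(3,3)$ for $\mathcal P_1$. Table I lists the values obtained from the closed-form conditions.

**Table I. Largest dead time $d$**

| Protocol | Condition | Type | $N=3$ | $N=6$ |
|---|---|---|---|---|
| $\mathcal P_3$ | [5] | criterion can be met | 37 | 20 |
| $\mathcal P_1$ | [5] | criterion can be met | 44 | 34 |
| $\mathcal P_1$, $\mathcal P_3$ | (6) | upper bound | 72 | 66 |
| $\mathcal P_F$ | (9) | criterion can be met | 95 | 67 |
| any linear scheme | (5), $\ell=N$, $m=\lceil N/2\rceil$ | upper bound | 135 | 110 |

For $N=3$ and $73\le d\le95$, the plant can be stabilized through a queue without packet numbers, whereas no linear controller driven by the output of $\mathcal P_1$ stabilizes it.

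These values are limits of stabilizability, and loops close to them are very sensitive to noise. Moreover, (4) favors controllers with sufficient roll-off. For a given controller without it, (4) can be more restrictive than the criterion of [5].

## V. Conclusion

In a lossless network with known starting instant, keeping all unnumbered packets reduces the delay uncertainty from first to second order. For first-order unstable plants with long dead time and fast sampling, this halves the exponential rate at which the admissible delay variation decreases with the dead time. The counting receiver asymptotically attains the limit of all linear schemes for these plants. Sharp constants for plants with several unstable poles, and the effect of packet losses, remain open.

## Appendix A: Proof of Theorem 1

### 1. Gain of the uncertainty

If packet $j'$ is ranked before packet $j$, then
$$j'\le j'+\tau_{j'}\le j+\tau_j\le j+N.\tag{10}$$
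Let $v=\nabla y$ and $F_i=\{\sigma(0),\dots,\sigma(i)\}$. Substituting $y_j=\sum_{l\le j}v_l$ gives, for $i\ge0$,
$$c_i:=\sum_{j=0}^i(f_j-y_j)=\sum_{l\ge0}B_{il}v_l,\qquad B_{il}=\nu_+-\max\{0,i-l+1\},$$
where $\nu_+$ is the number of packets $j\ge l$ in $F_i$. Let $\nu_-$ be the number of packets $0\le j<l$ outside $F_i$. Counting $F_i$ gives $\nu_+-\nu_-=i-l+1$. Hence $B_{il}=\min\{\nu_+,\nu_-\}$.

Suppose that $B_{il}>0$. Each of the $\nu_+$ packets is ranked before each of the $\nu_-$ packets, so by (10) all of them lie among $N+1$ consecutive indices. Thus
$$2B_{il}+|i-l+1|=\nu_++\nu_-\le N+1 .$$
With $B_{il}=0$ for $i<0$, we obtain
$$0\le B_{k-N,l}\le\bar B_{k-l},\qquad \bar B_\nu=\max\Big\{0,\Big\lfloor\frac{N+1-|\nu-N+1|}{2}\Big\rfloor\Big\}.\tag{11}$$

The sequence $\bar B_\nu$ is supported on $[0,2N-2]$, is symmetric about $N-1$, and equals $\lfloor\nu/2\rfloor+1$ on $[0,N-1]$. Therefore
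$$\bar B:=\sum_\nu\bar B_\nu q^\nu=\frac{(1-q^N)(1-q^{N+1})}{(1-q)(1-q^2)} .$$
Indeed, the right side is a palindromic polynomial of degree $2N-2$ whose first $N$ coefficients are those of $1/((1-q)(1-q^2))$. Letting $q\to1$ gives $\sum_\nu\bar B_\nu=N(N+1)/2$. By Young's inequality,
$$\|c\|\le\tfrac12N(N+1)\|v\|.\tag{12}$$

Put $w=q^Nc-\frac12\bar Bv$. By (11), $|w_k|\le\frac12\sum_{\nu\ge0}\bar B_\nu|v_{k-\nu}|$. Hence
$$\|w\|_T\le\alpha\|v\|_T,\qquad\alpha=\tfrac14N(N+1).$$
Since $f=y+\nabla c$ and $q^N+\frac12\nabla^2\bar B=G_F$, the channel is $n=G_Fy+\nabla w$.

### 2. Closed loop

The loop is well posed because $r\ge1$. For any channel $n=Gy+\nabla w$, put $S=1/(1+RPG)$ and $Q=SRP$. Then
$$y=SP\delta+S\eta-Q\nabla w,\qquad u=-QG\delta-SR(G\eta+\nabla w).\tag{13}$$
In particular,
$$v=v^0-\nabla^2Qw,\qquad v^0=\nabla(SP\delta+S\eta).\tag{14}$$
For $G=G_F$, this gives
$$\|v\|_T\le\|v^0\|+\alpha\|\nabla^2Q\|_\infty\|v\|_T .$$
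By (4), $\|v\|$ and $\|w\|$ are bounded by a multiple of $\|v^0\|$ that does not depend on the delay pattern. The claim follows from (13). ∎

## Appendix B: Proof of Theorem 2

### 1. Block patterns

Fix $\ell\ge2$ and a map $\rho:[0,\ell-1]\to[0,\ell-1]$. Call a set $\mathcal A$ of nonnegative integers *separated* if its blocks $[a,a+\ell-1]$, $a\in\mathcal A$, are disjoint. Define $(\Pi_{\mathcal A}y)_{a+i}=y_{a+\rho(i)}$ on these blocks, and $(\Pi_{\mathcal A}y)_k=y_k$ elsewhere. Consider the loop
$$y=x+\mathcal L\,\Pi_{\mathcal A}y,\qquad x=P\delta+\eta .\tag{15}$$
Here $\mathcal L$ is linear and independent of $\mathcal A$, and $(\mathcal Lg)_k$ depends only on the $g_i$ with $i\le k-D$. Put
$$\chi=\frac1\ell\sum_{i=0}^{\ell-1}\lambda^{\rho(i)-i},\qquad\theta=\theta(\chi),\qquad W=D-2\ell+2 .$$

**Lemma 1.** If $\theta|\lambda|^W>1$, there is a separated set $\mathcal A$ for which the map $(\delta,\eta)\mapsto y$ has infinite $\ell_2$ gain.

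*Proof:* The hypothesis implies $\chi\ne1$ and $W\ge1$. Thus $D\ge2\ell-1$, and $\mathcal L\Pi_{\mathcal A}$ is strictly causal. Complex inputs may be used, since they do not change the gain of a real linear map.

*Step 1: Test signals.* Let $\psi^a$ vanish outside the block starting at $a$, with
$$\psi^a_{a+i}=\lambda^{a+\rho(i)}-\lambda^{a+i},\qquad i\in[0,\ell-1].$$
Put $\kappa=\ell(\chi-1)$ and $x^t=\kappa^{-1}\sum_{a\ge t}\psi^a$ for $t\ge0$. Then $x^t_k=0$ for $k<t$, and $x^t_k=\lambda^k$ for $k\ge t+\ell-1$.

Write $P=\pi_1(q)/((1-\lambda q)\pi_2(q))$ with polynomials $\pi_1,\pi_2$ and $\pi_1(1/\lambda)\ne0$. Let $\delta$ be the coefficient sequence of $\pi_2(q)/\pi_1(1/\lambda)$. Then $(P\delta)_k=\lambda^k$ for large $k$, so $\eta=x^0-P\delta$ is finitely supported. Since $x^t=\lambda^tq^tx^0$, the signal $x^t$ is produced by inputs with
$$\|\delta\|+\|\eta\|=C_0|\lambda|^t,\tag{16}$$
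where $C_0$ does not depend on $t$.

Fix a horizon $T$. Let $\Phi_{\mathcal A}(x)$ be the value $y_T$ in (15), which is linear in $x$. Call a pair $(\mathcal A,t)$ *admissible* if $0\le t\le T-\ell+1$ and $\mathcal A$ is a separated subset of $[t+\ell-1,T-\ell]$. For such a pair and the input $x^t$, both $y$ and $\Pi_{\mathcal A}y$ vanish before $t$. Consequently,
$$y_k=\lambda^k\qquad\text{for } t+\ell-1\le k<t+D.\tag{17}$$
In particular, $\Phi_\emptyset(x^{T-\ell+1})=\lambda^T$.

*Step 2: Extending a pattern backwards.* Let $(\mathcal A,t)$ be admissible with $t\ge W+\ell-1$. For each of the $\ell$ integers $s\in I=[t-W-\ell+1,\,t-W]$, define
$$\mathcal B_s=\{a\in[t-W,t-1]:a\equiv s-1\ (\mathrm{mod}\ \ell)\},\qquad\varphi^s=\sum_{a\in\mathcal B_s}\psi^a .$$
The sets $\mathcal B_s$, some of which may be empty, partition $[t-W,t-1]$. Their elements satisfy $s+\ell-1\le a\le t-1$. Hence $(\mathcal A,s)$ and $(\mathcal A\cup\mathcal B_s,s)$ are admissible.

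Let $y$ solve (15) for the set $\mathcal A\cup\mathcal B_s$ and the input $x^s$. The new blocks lie in $[s+\ell-1,\,t+\ell-2]$, and $t+\ell-2<s+D$ by the definition of $W$. By (17), $y_k=\lambda^k$ on these blocks. Therefore
$$\Pi_{\mathcal A\cup\mathcal B_s}y=\Pi_{\mathcal A}(y+\varphi^s).$$
Thus $y+\varphi^s$ solves (15) for the set $\mathcal A$ and the input $x^s+\varphi^s$. As $\varphi^s_T=0$,
$$\Phi_{\mathcal A\cup\mathcal B_s}(x^s)=\Phi_{\mathcal A}(x^s)+\Phi_{\mathcal A}(\varphi^s).$$
Combining this with $x^t=x^{t-W}-\kappa^{-1}\sum_{s\in I}\varphi^s$ yields
$$\Phi_{\mathcal A}(x^t)=\Phi_{\mathcal A}(x^{t-W})-\frac1\kappa\sum_{s\in I}\Big[\Phi_{\mathcal A\cup\mathcal B_s}(x^s)-\Phi_{\mathcal A}(x^s)\Big].$$
The moduli of the coefficients on the right add up to $1+2\ell/|\kappa|=1/\theta$. Hence there is an admissible pair $(\mathcal A',s)$ with $s\in I$ and
$$|\Phi_{\mathcal A'}(x^s)|\ge\theta\,|\Phi_{\mathcal A}(x^t)| .$$

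*Step 3: Iteration.* Start from $(\emptyset,T-\ell+1)$ and apply Step 2 a total of $\nu$ times, with $T$ sufficiently large. This gives an admissible pair $(\mathcal A,t)$ with
$$\nu W\le T-t\le\ell-1+\nu(W+\ell-1)$$
and
$$|\Phi_{\mathcal A}(x^t)|\ge\theta^\nu|\lambda|^T\ge(\theta|\lambda|^W)^\nu|\lambda|^t .$$
By (16), the gain is at least $(\theta|\lambda|^W)^\nu/C_0$.

Do this for $\nu=1,2,\dots$, with horizons growing so fast that the intervals $[t,T]$ are disjoint, and take the union of the resulting sets. For the $\nu$th test signal, the earlier blocks act on zeros and the later blocks do not affect $y_T$. All the lower bounds therefore hold for the union. ∎

### 2. Linear schemes

Give every packet outside the blocks the delay $D_0=N-\ell+m$. In each block, give the first $m$ packets the delay $N$ and the other $\ell-m$ packets the delay $N-\ell$. Then nothing arrives before $D_0$, and exactly one packet arrives at each instant from $D_0$ on.

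The sample arriving at instant $D_0+k$ is $f_k=(\Pi_{\mathcal A}y)_k$, where $\rho(i)=(i+m)\bmod\ell$. The numbers of arrivals do not depend on $\mathcal A$, so neither do the coefficients of the scheme. The map $\mathcal L:f\mapsto Pu$ thus has the required form with $D=r+D_0$. Lemma 1 gives (5).

### 3. Protocols $\mathcal P_1$ and $\mathcal P_3$

Take $\ell=N+1$. In the block starting at $a$, let packets $a+1,\dots,a+N$ arrive at instant $a+N+1$. All other packets have delay zero. At instant $a+N+1$, protocol $\mathcal P_1$ selects packet $a+N+1$, and $\mathcal P_3$ may do the same. Hence $n=\Pi_{\mathcal A}y$ with $\rho\equiv0$. Lemma 1 with $D=r$ gives (6). ∎

### 4. The bounds (7)

The first bound is trivial for $N=1$. Otherwise, take $\ell=N$ and $m=\lceil N/2\rceil$ in (5). Then $\chi$ is the mean of $e^{p\zeta}$ for a two-valued random variable $\zeta$ with mean zero, variance $m(N-m)=\beta$ and $|\zeta|\le N$. Taylor's formula gives $\chi-1\ge\frac12\beta p^2e^{-Np}$, and $\chi+1\le2e^{Np}$. Hence $\theta\ge\frac14\beta p^2e^{-2Np}$.

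In (6), we have $1-\chi\ge\frac12Np\,e^{-Np}$ and $3-\chi\le2e^{Np}$. Hence $\theta\ge\frac14Np\,e^{-2Np}$.

In both cases, the exponent of $\lambda$ is at least $r-2N$, and (7) follows.

## Appendix C: Proof of Theorem 3

### 1. Controller design and part (a)

We use the standard interpolation argument for unstable poles [13]. Let $G$ be a real polynomial in $q$ with $G(\lambda)>0$. For $K\ge1$, define
$$Q=\frac{\gamma\,q^r}{(\nabla+\mu/K)^2\,\big(1+\nabla/(K\mu)\big)^2},\qquad\gamma=\frac{(1+1/K)^4\mu^2\lambda^r}{G(\lambda)},\qquad R=\frac{Q}{P(1-GQ)}.\tag{18}$$
For $|z|\ge1$ we have $\operatorname{Re}\nabla\ge0$. Hence $Q$ is stable, $|\nabla+\mu/K|\ge|\nabla|$, and $|1+\nabla/(K\mu)|\ge\max\{1,|\nabla|/(K\mu)\}$. This gives
$$\|\nabla^{2+i}Q\|_\infty\le\gamma\,(K\mu)^i,\qquad i=0,1,2.\tag{19}$$
At $z=\lambda$ we have $\nabla=\mu$, so $G(\lambda)Q(\lambda)=1$. Thus $R$ is proper, and $S=1-GQ$, $SP$, $SR=Q/P$ and $SRP=Q$ are stable. If (9) holds, then (4) follows from (19) with $G=G_F$ and large $K$.

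Conversely, let $R$ satisfy the hypotheses of Theorem 1, and put $Q=SRP$. Stability of $SP$ forces $S(\lambda)=0$, that is, $Q(\lambda)=1/G_F(\lambda)$. The function $z^r\nabla^2Q$ is stable. The maximum principle gives $\|\nabla^2Q\|_\infty\ge\mu^2\lambda^r/G_F(\lambda)$, so (4) implies (9).

### 2. Uncertainty of protocol $\mathcal P_C$

For $N\ge2$, we have $N(N+1)\le6\beta$ and $N^2\le5\beta$. Let
$$\mathcal F_k=\{j\ge0:j\le k<j+\tau_j\}\subseteq[k-N+1,k]$$
be the set of packets on the way, so that $m_k=|\mathcal F_k|\le N$. The error $e_k=\hat Y_k-\sum_{j\le k}y_j$ is
$$e_k=m_k\big(A(f-y)\big)_k+\sum_{j\in\mathcal F_k}\big((Ay)_k-y_j\big).\tag{20}$$

Call the first term $e^{(1)}_k$. Since $f-y=\nabla c$, its average telescopes to a difference of two values of $c$, divided by $(2K+1)N$. By (12),
$$\|e^{(1)}\|\le\frac{N(N+1)}{2K+1}\|v\|\le\frac{3\beta}{K}\|v\| .$$

For $i,j\in J_k$, summing second differences gives
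$$|y_i-y_j-(i-j)v_j|\le(2K+1)N\sum_{h\in J_k}|(\nabla v)_h| .$$
The midpoint of $J_k$ is $k-\frac{N-1}2$. Hence the second term of (20) equals
$$\sum_{j\in\mathcal F_k}\Big(k-j-\frac{N-1}2\Big)v_j+e^{(2)}_k,\qquad\|e^{(2)}\|\le(2K+1)^2N^3\|\nabla v\| .\tag{21}$$

As a sequence in $k$, the sum in (21) is $\sum_{i=0}^{N-1}q^ig^i$, where $g^i_j=(i-\frac{N-1}2)v_j$ if $\tau_j>i$, and $g^i_j=0$ otherwise. Insert $q^i=1-\nabla(1+q+\dots+q^{i-1})$. The sum becomes $\sum_ig^i+\nabla e^{(3)}$, where $\|e^{(3)}\|\le N^3\|v\|$ and
$$\sum_{i=0}^{N-1}g^i_k=-\tfrac12\tau_k(N-\tau_k)\,v_k .$$
Since $0\le\tau_k(N-\tau_k)\le\beta$, the last expression equals $-\frac\beta4v_k+e^{(0)}_k$ with $|e^{(0)}_k|\le\frac\beta4|v_k|$.

Let $w^{(1)}$, $w^{(2)}$ and $w^{(3)}$ be the sequences $e^{(0)}+e^{(1)}$, $e^{(2)}$ and $e^{(3)}$, each delayed by $(K+1)N$ samples. They depend causally on $v$, so the bounds above hold for truncated norms. Altogether, $n=G_Cy+\nabla w$ with
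$$G_C=q^{(K+1)N}\Big(1-\frac\beta4\nabla^2\Big),\qquad w=w^{(1)}+w^{(2)}+\nabla w^{(3)},$$
and
$$\begin{aligned}
\|w^{(1)}\|_T&\le\tfrac\beta4\big(1+\tfrac{12}K\big)\|v\|_T,\\
\|w^{(2)}\|_T&\le(2K+1)^2N^3\|\nabla v\|_T,\\
\|w^{(3)}\|_T&\le N^3\|v\|_T .
\end{aligned}\tag{22}$$

### 3. Part (b)

Let $\xi=Np<4$. Since $\mu\le p$,
$$G_C(\lambda)\ge e^{-(K+1)\xi}(1-\xi^2/16)>0 .$$
Use the controller (18) with $G=G_C$, and put
$$V_T=\max\Big\{\|v\|_T,\frac{\|\nabla v\|_T}{K\mu}\Big\},\qquad V^0=\max\Big\{\|v^0\|,\frac{\|\nabla v^0\|}{K\mu}\Big\}.$$
Apply (19) and (22) to (14) and to its first difference. With $C_K=K\big((2K+1)^2+1\big)$, this yields
$$V_T\le V^0+\Gamma V_T,\qquad\Gamma=\gamma\Big[\frac\beta4\Big(1+\frac{12}K\Big)+C_KN^3\mu\Big].$$
Using $N^3\mu\le5\beta\xi$, we find
$$\Gamma\le\frac{\beta p^2\lambda^r}{4}\cdot\frac{(1+1/K)^4\,e^{(K+1)\xi}}{1-\xi^2/16}\Big(1+\frac{12}K+20\,C_K\,\xi\Big).$$

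Suppose that $\beta p^2\lambda^r\le4(1-\varepsilon)$. Choose $K$ with $(1-\varepsilon)(1+1/K)^4(1+12/K)<1$. Then $\Gamma<1$ for all $\xi\le\xi_0$, where $\xi_0>0$ depends only on $\varepsilon$. It follows that $V_T\le V^0/(1-\Gamma)$ for all $T$ and all delay patterns. Stability follows from (22) and (13).

Finally, decrease $\xi_0$ so that $e^{4\xi_0}<1+\varepsilon$. The second assertion of (b) then follows from (7). ∎

## Appendix D: Proof of Theorem 4

The construction uses the fact that a median filter preserves monotone sequences [14].

By (10), a packet overtakes at most $N$ others and is overtaken by at most $N$ others. Hence $|\sigma(i)-i|\le N$. Fix $i\ge N$. All ranks below $i-N$ are occupied by packets older than $i$, and no packet $j\le i$ has a rank above $i+N$. The ranks $[i-N,i+N]$ therefore contain packet $i$, exactly $N$ older packets and exactly $N$ newer ones. If $y$ is monotone on $[i-2N,i+2N]$, the median of $f_{i-N},\dots,f_{i+N}$ is thus $y_i$.

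The plant state obeys $x_k=\lambda x_{k-1}+b(u_{k-r}+\delta_{k-r})$, and $y=x+\eta$. For $\nu\ge0$, put $t_\nu=\nu(4N+r)$ and
$$\hat x_\nu=\operatorname{median}(f_{t_\nu+N},\dots,f_{t_\nu+3N}),\qquad u_{t_\nu+4N}=-\lambda^{2N+r}\hat x_\nu/b .$$
Set $u_k=0$ at all other instants. This scheme is causal, and the $\nu$th pulse enters the state at $t_{\nu+1}$.

Let $E_\nu$ be the maximum of $|\delta_{k-r}|+|\eta_k|$ over $k\in[t_\nu,t_{\nu+1}]$. Below, $C$ denotes constants that depend only on $b,\lambda,r,N$. For $t_\nu\le k<t_{\nu+1}$,
$$|y_k-\lambda^{k-t_\nu}x_{t_\nu}|\le CE_\nu .$$
The sequence $\lambda^{k-t_\nu}x_{t_\nu}$ is monotone in $k$, and the median is 1-Lipschitz in the maximum norm. Hence $|\hat x_\nu-\lambda^{2N}x_{t_\nu}|\le CE_\nu$, and therefore $|x_{t_{\nu+1}}|\le CE_\nu$.

Since $x_0=0$, we obtain $|u_k|+|y_k|\le C(E_{\nu-1}+E_\nu)$ for $t_\nu\le k<t_{\nu+1}$, with $E_{-1}=0$. Squaring and summing proves the claim. ∎
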